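\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Reward}{Reward}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Per-Coordinate Optimization Is Exactly\\as Hard as Coin Betting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The COCOB algorithm of Orabona and Tommasi minimizes a function of $d$ variables by running $d$ separate gamblers, and its guarantee is a sum of $d$ data-dependent terms. This design appears wasteful. The gamblers ignore function values, share no information, and guard against an adversary although the objective is fixed. We prove that in high dimension nothing is lost. When $d\gg T\ln T$, a concave per-coordinate guarantee can be attained for arbitrarily large $T$, by any randomized algorithm making $T$ \emph{exact} queries to a convex function, if and only if a betting strategy attains it with the same constants. The condition on the dimension is sharp up to logarithms. As consequences, the bound of COCOB can be improved asymptotically by at most a factor $\sqrt2$, no algorithm satisfies it with the observed gradient ranges in place of known ones, and the best possible constant in the AdaGrad guarantee is exactly $2$.
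\end{abstract}

\section{Introduction}

Many optimizers used in deep learning treat each parameter separately. Their guarantees reflect this: each coordinate is charged according to the distance it has to travel and to the gradients it has received. For COCOB, \citet{OT17} bound the error after $T$ steps by $1/T$ times the sum, over the coordinates, of
\begin{equation}
\label{eq:cocob}
1+|u|\sqrt{(G+2)\ln\left(1+(G+2)^2u^2\right)}~.
\end{equation}
Here $u$ is the coordinate of a minimizer and $G$ is the sum of the absolute values of the partial derivatives seen on that coordinate. The algorithm starts at the origin and the partial derivatives lie in $[-1,1]$.

They describe this bound as optimal, citing lower bounds on the regret of online learners. However, an optimizer has much more freedom than an online learner. It can probe distant points at no cost, compare function values, intersect cutting planes, and discard bad runs. This freedom matters: for guarantees in the Euclidean norm, \citet{CH22} replace the logarithm required in online learning with an iterated logarithm. With exact gradients they also dispense with knowing the Lipschitz constant. It is natural to expect similar gains over \eqref{eq:cocob}.

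In this paper we show that there are none, by proving an exact converse to the reduction from optimization to betting. After fixing the model (Section~\ref{sec:def}), we show on an example how a deterministic function can toss a fair coin (Section~\ref{sec:example}). Our main result states that optimizers in dimension $d\gg T\ln T$ and gamblers in dimension one attain the same per-coordinate bounds (Section~\ref{sec:main}). We then show that the guarantee of COCOB cannot be extended to its deep learning variant, or to any other method that has to estimate the range of the gradients (Section~\ref{sec:backprop}). Finally, we determine the best constants in the bounds of COCOB and AdaGrad (Section~\ref{sec:constants}).

\section{Related Work}
\label{sec:rel}

The reduction to coin betting is due to \citet{OP16} and rests on the duality between reward and regret \citep{MO14}. The limits of the online game are well understood. A logarithmic factor is necessary \citep{SM12,O13}, its leading constant is known \citep{ZCP22}, and an unknown gradient range has a further cost \citep{CB17,MK20}. More generally, regret bounds correspond to martingale inequalities, an idea that goes back to \citet{C65} and was developed by \citet{FRS18}. These results do not give lower bounds for minimizing a fixed function.

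For stochastic optimization, \citet{CH24} prove that an unknown distance to the optimum costs a logarithmic factor in expectation. They also prove a polynomial cost when the gradient range is unknown too; see also \citet{AK24} and \citet{KJ24}. These constructions depend on the noise in the oracle. \citet{CH24} report knowing no general lower bound of this kind for exact gradients, where the bounds of \citet{MD24} concern restricted algorithms or very short horizons. We give such lower bounds for per-coordinate guarantees. We make no claim about Euclidean ones.

The theory of exact oracles \citep{NY83,BGP17} studies the worst-case error over a known ball. \citet[Chapter~9]{S12} bounds it from below through the fat-shattering dimension. Combined with the estimates of \citet{MS04} for the $1$-norm, this already produces a factor of order $\sqrt{\ln d}$, so the mere presence of a logarithm without noise is not new. Recently, \citet{BGMM26} obtained upper bounds in nondual geometries from an online game, and \citet{MG26} gave nearly optimal rates there for randomized algorithms. This line of work identifies minimax rates up to constant or logarithmic factors. Our result instead identifies a whole set of attainable guarantees, which depend on the minimizer and on the observed gradients, and it loses no constant.

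Our construction borrows three known devices. The first is a maximum of random pieces with decreasing priorities \citep{N94}. The second is to make the priorities scale with the query \citep{GKNS21}. The third is a maximum over independent blocks of variables \citep{NY83,BGP17}. We add a way to encode an arbitrary martingale in the pieces, with \emph{every} subgradient staying close to their convex hull. This prevents an algorithm from meeting a data-dependent bound by collecting large gradients on purpose.

\section{Definitions}
\label{sec:def}

Let $\cF_d$ be the set of convex functions $F:\R^d\to\R$ whose subgradients all lie in $[-1,1]^d$. As in \citet{OT17}, $\bg_t$ denotes a \emph{negative} subgradient. A differentiable $F$ with minimizer $\bw^*$ is \emph{$\tau$-weakly-quasi-convex} if $F(\bw)-F(\bw^*)\le\tau(\bw-\bw^*)^\top\nabla F(\bw)$ for all $\bw$. We write $(a)_+=\max(a,0)$.

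The \emph{summary} of a sequence $g_1,\dots,g_t\in[-1,1]$ is
\[
\bs_t=(L,G,V)=\Big(\max_{j\le t}|g_j|,\ \sum_{j\le t}|g_j|,\ \sum_{j\le t}g_j^2\Big),
\]
and its sum is $\theta_t$. Both are zero when $t=0$. The summary of the $i$-th coordinates of $\bg_1,\dots,\bg_T$ is $\bs_{T,i}$.

A \emph{bound} is a function $\psi:\R\times\R_+^3\to[0,\infty]$ with the following properties. For each $u$, the function $\psi(u,\cdot)$ is either identically $\infty$, or finite, continuous, and concave. Also, $\psi(0,\cdot)$ is finite. The value $\infty$ lets us make no promise for some $u$, so concavity is needed only for the values of $u$ under discussion. For example, \eqref{eq:cocob} is concave in $G$ when $u=0$ or $|u|\ge1/2$, because a geometric mean of nonnegative concave functions is concave.

\paragraph{Local algorithms.}
A deterministic \emph{local algorithm} with $T$ queries assigns to each $F\in\cF_d$ points $\bw_1,\dots,\bw_{T+1}\in\R^d$ and vectors $\bg_t\in-\partial F(\bw_t)$ for $t\le T$. Its output is $\bw_{T+1}$. There is one restriction: if $F'\in\cF_d$ agrees with $F$ in a neighborhood of each of $\bw_1,\dots,\bw_{t-1}$, then the $t$-th point on $F'$ is again $\bw_t$. A randomized local algorithm is a mixture of deterministic ones. Such an algorithm may use function values, whole subdifferentials, higher derivatives, unbounded queries, and unlimited computation.

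A bound $\psi$ is \emph{attainable at $(T,d)$} if some randomized local algorithm satisfies
\begin{equation}
\label{eq:attainable}
\E[F(\bw_{T+1})]-F(\bw^*)\le\frac1T\sum_{i=1}^d\psi\left(w^*_i,\E[\bs_{T,i}]\right)
\end{equation}
for every $F\in\cF_d$ and every minimizer $\bw^*$ of $F$. The algorithm may depend on $\psi$, $T$, and $d$. By Jensen's inequality, a guarantee with the expectation outside $\psi$ implies \eqref{eq:attainable}.

\paragraph{Gamblers and fair coins.}
A \emph{betting strategy} chooses $w_t\in\R$ as a Borel function of the past outcomes $g_1,\dots,g_{t-1}\in[-1,1]$ and collects $\Reward_t=\sum_{j\le t}w_jg_j$. A bound is \emph{playable} if some strategy ensures
\begin{equation}
\label{eq:playable}
\Reward_t\ge u\theta_t-\psi(u,\bs_t)\qquad\text{for all } t,\text{ all } u\in\R,\text{ and all outcomes.}
\end{equation}
When $\psi(0,\cdot)\le\epsilon$, this is a gambler who starts with $\epsilon$ and never borrows. A \emph{fair sequence} is a finite sequence of random variables $x_1,\dots,x_k\in[-1,1]$, taking finitely many values, with $\E[x_t\mid x_1,\dots,x_{t-1}]=0$ for all $t$.

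\section{Fair Coins through Exact Subgradients}
\label{sec:example}

Take the function $\max_iw_i-\frac1d\sum_iw_i$. A typical negative subgradient has $d-1$ entries equal to $1/d$ and one entry close to $-1$, and they add up to zero. So a coordinate picked at random sees a fair coin, which usually gives a small win and rarely a large loss. The average over the coordinates plays the role of an expectation.

Together with the resisting oracle of \citet{NY83}, this already limits what can be done without knowing the range of each partial derivative. Let $L_i(F)$ be the Lipschitz constant of $F$ in its $i$-th variable.

\begin{proposition}
\label{prop:example}
Let $d=2(T+1)$ and $\rho:\R\to[0,\infty)$. Suppose that a deterministic local algorithm satisfies $F(\bw_{T+1})-F(\bw^*)\le\sum_iL_i(F)\rho(w^*_i)$ for all $F\in\cF_d$ and all minimizers $\bw^*$. Then $\rho(U)\ge U-2(T+1)\rho(0)$ for every $U>0$.
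\end{proposition}
\begin{proof}
Let $N=T+1$ and $0<\delta<U/(2N)$. For $t=1,\dots,N$, let $i_t$ maximize $w_{t,i}$ over $i\notin\{i_1,\dots,i_{t-1}\}$, and answer according to
\[
H_t(\bw)=\max_{q\le t}\,(w_{i_q}-q\delta)-\frac1d\sum_{i=1}^dw_i~.
\]
At $\bw_t$, every piece $q>t$ is strictly below piece $t$. Hence $H_t,\dots,H_N$ agree near $\bw_t$, and the points produced are those of the run on $H_N$. The largest entry of $\bw_t$ is found among $i_1,\dots,i_t$, so $H_N(\bw_t)\ge-N\delta>-U/2$. Therefore the run on $F=\max(H_N,-U/2)$ is the same.

Let $\bw^*$ equal $0$ on $i_1,\dots,i_N$ and $U$ on the other $N$ coordinates. Then $H_N(\bw^*)<-U/2$, so $\bw^*$ minimizes $F$. We have $L_i(F)\le1$ on the first group and $L_i(F)\le1/d$ on the second. The guarantee gives $U/2-N\delta\le N\rho(0)+\rho(U)/2$, and we let $\delta\to0$.
\end{proof}

Returning the origin gives $\rho(u)=|u|$ for free. COCOB, which is told the ranges, has $\rho(0)=1/T$ and $\rho(U)\to0$ for each $U$ as $T\to\infty$. Without the ranges, $\rho(0)=1/T$ forces $\rho(U)\ge U-4$ for every $T$.

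This example uses one special coin, loses a constant, and covers only deterministic algorithms. The next section handles all fair coins and all local algorithms, with no loss.

\section{The Converse Theorem}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\psi$ be a bound and let $d_T$ be any sequence of integers with $d_T/(T\ln T)\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\psi$ is attainable at $(T,d_T)$ for infinitely many $T$.
\item[(b)] $\E[u\theta]\le\E[\psi(u,\bs)]$ for every fair sequence, with sum $\theta$ and summary $\bs$, and every real function $u$ of the sequence.
\item[(c)] $\psi$ is playable.
\item[(d)] $\psi$ is attainable at every $(T,d)$.
\end{enumerate}
Moreover, suppose that the strategy in (c) is run on each coordinate of a $\tau$-weakly-quasi-convex function, with unbiased stochastic gradients in $[-1,1]^d$. Then, for $I$ uniform in $\{1,\dots,T\}$,\footnote{Theorem~1 of \citet{OT17} displays $\tau$ in the denominator. With their definition, which we use, their proof places it in the numerator.}
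\[
\E[F(\bw_I)]-F(\bw^*)\le\frac\tau T\sum_{i=1}^d\psi\left(w^*_i,\E[\bs_{T,i}]\right).
\]
\end{theorem}

The new implication is (a)$\Rightarrow$(b). The step (b)$\Rightarrow$(c) is the Burkholder method as used by \citet{FRS18}, and the rest is the reduction behind COCOB. The Appendix proves all of them.

In words, suppose that a per-coordinate bound has been proved for some method with exact gradients, line searches, and cutting planes. Then the same bound holds for $d$ gamblers that never communicate and do not know $T$. It also survives noise and extends to weakly-quasi-convex functions. In particular, combining betting with second-order information, a direction suggested by \citet{OT17}, cannot improve bounds of this form on $\cF_d$.

The proof gives each coordinate its own copy of the fair sequence. The coordinates are split into blocks, and the $r$-th outcomes in a block form one convex piece of the objective. We enlarge the set of slopes of each piece to a small $1$-norm ball, with radius decreasing in $r$. This hides the later outcomes behind the earlier ones at every scale, so each query uncovers at most one piece. A piece that is still hidden is a fair bet, on which the algorithm gains nothing, while the minimizer is chosen with hindsight. However, a maximum of pieces only registers the \emph{worst} round of the minimizer, whereas (b) concerns the \emph{sum} over the rounds. We make all the rounds equal by starting each copy at a random time.

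\paragraph{The dimension is nearly sharp.}
The theorem is false if $d_T\le T/(3\ln(2T))$. Take $\psi(u,\bs)=1$ for $|u|\le1$ and $\psi=\infty$ otherwise. On $[-1,1]^d$, the center of gravity method has error at most $2d(1-1/e)^{T/d}$ for $F\in\cF_d$ \citep[Theorem~2.1]{B15}. In this range the error is at most $d/T$, so (a) holds. But (b) fails for $k$ random signs and $u=\sgn(\theta)$, because $\E|\theta|\to\infty$ with $k$. So, up to logarithms, betting becomes optimal exactly when there are more parameters than iterations.

\section{Backprop and Unknown Ranges}
\label{sec:backprop}

COCOB-Backprop, the variant that \citet{OT17} use for deep networks, replaces the known range of each partial derivative with the largest magnitude $L$ observed so far. It was proposed without a guarantee. The natural candidate is the bound of COCOB with the same replacement,
\begin{equation}
\label{eq:backprop}
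L+|u|\sqrt{L(G+2L)\ln\left(1+\tfrac{(G+2L)^2u^2}{L^2}\right)},
\end{equation}
read as $0$ when $L=0$. Proposition~\ref{prop:example} excludes it for deterministic methods. We now show that neither randomization nor a weaker rate helps. Call a bound \emph{scale-free} if $\psi(u,(cL,cG,c^2V))=c\,\psi(u,(L,G,V))$ for all $c>0$.

\begin{corollary}
\label{cor:scale}
If a scale-free bound satisfies (a), then for all $u,u'\in\R$ and all integers $k\ge1$,
\[
\psi(u,(1,k,k))+k\,\psi(u',(1,1,1))\ge k\,|u-u'|~.
\]
\end{corollary}
\begin{proof}
We may assume that both terms are finite and, changing the sign of the coin below if needed, that $u\ge u'$. For $k$ rounds, toss a coin equal to $\delta$ with probability $1/(1+\delta)$ and to $-1$ otherwise. After the first $-1$, set all the outcomes to $0$. This sequence is fair. Choose $u$ if no $-1$ occurs, which has probability $p=(1+\delta)^{-k}$, and choose $u'$ otherwise. Since $\E[\theta]=0$, condition (b) and continuity give, as $\delta\to0$,
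\[
(u-u')\,pk\delta\le p\delta\,\psi(u,(1,k,k))+(1-p)\left(\psi(u',(1,1,1))+o(1)\right).
\]
Divide by $\delta$ and use $p\to1$ and $(1-p)/\delta\to k$.
\end{proof}

With $u'=0$, a scale-free bound must grow linearly in the number of steps as soon as $|u|$ exceeds the constant $\psi(0,(1,1,1))$. So it can certify convergence only within a radius fixed in advance.

In particular, $L\le G$ and $\ln(1+x^2)\le4\sqrt x$ show that \eqref{eq:backprop} is at most $L+5|u|^{5/4}L^{1/4}G^{3/4}$. This is a scale-free bound that grows like $k^{3/4}$, so each of its multiples violates Corollary~\ref{cor:scale}. Hence, for large $T$ and $d\gg T\ln T$, no local algorithm guarantees any fixed multiple of the expectation of \eqref{eq:backprop}. A small drift with a rare large gradient is the familiar obstacle in the online and stochastic settings \citep{CB17,CH24}. Here it acts without an adversary and without noise.

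\section{Sharp Constants and Future Work}
\label{sec:constants}

\paragraph{The bound of COCOB.}
The next lower bound holds at a single pair $(T,d)$, so it also covers bounds that depend on the horizon and on the dimension. The summary $(1,k,k)$ is that of a coordinate that received $k$ partial derivatives equal to $\pm1$, and zeros otherwise.

\begin{corollary}
\label{cor:log}
(i) For every $\eta\in(0,1)$ there is $C\ge1$ with the following property. Let $\psi$ be attainable at $(T,d)$, with $d\ge3$ and $\psi(0,\cdot)\le1$. Let $U>0$, let $1\le k\le T$ be an integer, and set
\[
\ell=\ln\min\left(U^2k,\ \frac{d}{Tk^2\ln d}\right).
\]
If $C\le\ell\le k/C$, then $\psi(U,(1,k,k))\ge\frac{1-\eta}{1+k/T}\,U\sqrt{k\ell}$.

(ii) There is a playable bound $\psi^\circ$ with $\psi^\circ(0,\cdot)=1$ and $\psi^\circ(u,\bs)\le(1+o(1))|u|\sqrt{V\ln(u^2V)}$ as $V\to\infty$ with $|u|\ge1$ and $\ln(u^2V)=o(V)$.
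\end{corollary}

The proof is in the Appendix. Part (ii) uses a standard mixture of constant bets, in the style of \citet{KE15}, and is included to show that (i) is tight.

For a bound satisfying (a), we can let $T\to\infty$ in (i), and $\ell$ becomes $\ln(U^2k)$. So, in the regime of (ii), the best possible charge for such a coordinate is
\[
(1+o(1))\,|u|\sqrt{k\ln(u^2k)},\qquad\text{against}\qquad(1+o(1))\,|u|\sqrt{k\ln(u^2k^2)}\quad\text{in \eqref{eq:cocob}.}
\]
For fixed $u$, the bound of COCOB can therefore be improved by a factor $\sqrt2$ and no more. When $\ln k\ll\ln|u|\ll k$, even its leading constant is optimal among all local algorithms. The proof of (i) uses a distribution over functions that the algorithm may know. The logarithm is the cost of finding \emph{which} coordinates must move far, and tuning one global step size does not remove it.

\paragraph{The bound of AdaGrad.}
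When a minimizer is known to lie in $[-1,1]^d$, the usual analysis of projected AdaGrad gives the charge $2\sqrt2\sqrt V$ \citep{DHS11}. A fixed number of random signs yields only the asymptotic lower bound $\sqrt{2/\pi}\sqrt V$.

\begin{corollary}
\label{cor:adagrad}
Let $\psi(u,\bs)=c\sqrt V$ for $|u|\le1$ and $\psi=\infty$ otherwise. Then $\psi$ satisfies (a)--(d) if and only if $c\ge2$.
\end{corollary}
\begin{proof}
Corollary~\ref{cor:scale} with $u=1$ and $u'=-1$ gives $c\sqrt k+ck\ge2k$ for all $k$, so $c\ge2$. Conversely, \citet{Os05} proved that $\E|\sum_tx_t|\le2\,\E(\sum_tx_t^2)^{1/2}$ for every finite martingale difference sequence. This is (b) with $c=2$.
\end{proof}

Os\k{e}kowski also showed that $2$ is sharp for martingales. Theorem~\ref{thm:main} turns this constant into a limit for every method of noiseless convex optimization.

\paragraph{Summary and Future Work.}
For concave per-coordinate guarantees in high dimension, designing an optimizer and designing a gambler are the same problem. We leave open the range of dimensions between $T/\ln T$ and $T\ln T$. The exact equivalence concerns bounds that, like \eqref{eq:cocob}, do not involve $T$ explicitly; for the others we have only the necessary condition in Lemma~\ref{lem:master}. Finally, our hard functions are not smooth and have many minimizers. It would be interesting to know how much smoothness or curvature is needed before communication between the coordinates starts to pay.

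\appendix

\section{Proof of Theorem~\ref{thm:main}}

We need three lemmas. The first describes a single piece of the hard function, the second assembles the pieces, and the third turns the result into an inequality for attainable bounds.

For $\bx\in[-1,1]^B$, $\bv\in\R^B$, and $m\ge0$, define
\begin{align*}
K_m(\bx)&=\{\bg\in[-1,1]^B:\|\bg-\bx\|_1\le m\}, &
h_m(\bx;\bv)&=\max_{\bg\in K_m(\bx)}-\bg^\top\bv,\\
Q_m(\bv)&=\inf_{c\ge0}\Big(mc+\sum_i(|v_i|-c)_+\Big), &
D(\bx,\bv)&=\sup_{y\ge0}\Big|\sum_{i:|v_i|>y}x_i\sgn(v_i)\Big|~.
\end{align*}
The quantity $Q_m(\bv)$ is nonnegative, is nondecreasing in $m$, and does not depend on $\bx$.

\begin{lemma}
\label{lem:piece}
Let $\lambda>0$.
(i) If $D(\bx,\bv)\le\lambda\le m$, then $Q_{m-\lambda}(\bv)\le h_m(\bx;\bv)\le Q_{m+\lambda}(\bv)$.
(ii) If the entries of $\bx$ are independent with mean zero, then $\Prob(D(\bx,\bv)>\lambda)\le2\exp(-\lambda^2/(2B))$ for every fixed $\bv$.
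\end{lemma}
\begin{proof}
By linear programming duality,
\[
h_m(\bx;\bv)=\inf_{c\ge0}\Big(mc+\sum_i\max_{|g|\le1}\left(-gv_i-c|g-x_i|\right)\Big).
\]
The inner maximum is reached at $g=x_i$ if $|v_i|\le c$, and at $g=-\sgn(v_i)$ otherwise. In both cases it equals $(|v_i|-c)_+-x_i\sgn(v_i)\min(|v_i|,c)$. Part (i) follows from
\[
\Big|\sum_ix_i\sgn(v_i)\min(|v_i|,c)\Big|=\Big|\int_0^c\sum_{i:|v_i|>y}x_i\sgn(v_i)\,dy\Big|\le\lambda c~.
\]
For (ii), order the coordinates by decreasing $|v_i|$. The sums in $D$ are then partial sums of $B$ independent centered variables in $[-1,1]$, and the maximal form of Hoeffding's inequality applies.
\end{proof}

The next two lemmas share the following setting. Let $1\le R\le T$, let $\xi_1,\dots,\xi_R$ be a fair sequence, and let $Z$ be a random variable on the same space taking finitely many values. Let $U>0$ and $\Lambda\ge0$. For each value $z$, fix a number $u_z\in[-U,U]$ and a convex $\Lambda$-Lipschitz function $\varphi_z:[-1,1]\to[0,\infty)$ with $\varphi_z(0)=0$. Set
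\[
a=\min_{r\le R}\E[\xi_ru_Z],\qquad b=\max_{r\le R}\E[\varphi_Z(\xi_r)],\qquad n=\left\lceil\frac{T+1}R\right\rceil\ge2~.
\]
Assume $d\ge n$ and set
\[
B=\lfloor d/n\rfloor,\qquad\lambda=\sqrt{2B\ln\left(4R^2(T+1)d\right)}\ge2,\qquad\gamma=\frac{(2R+1)\lambda}B~.
\]
Draw independent copies $(\xi_{1,i},\dots,\xi_{R,i},Z_i)$ for $i=1,\dots,nB$, and let $\bw^*=(u_{Z_1},\dots,u_{Z_{nB}},0,\dots,0)\in\R^d$.

\begin{lemma}
\label{lem:hard}
There is a random function $F\in\cF_d$, with finitely many possible values, that depends only on the first $nB$ variables, is minimized at $\bw^*$, and has the following two properties. Every randomized local algorithm with $T$ queries satisfies
\begin{equation}
\label{eq:gap}
\E[F(\bw_{T+1})-F(\bw^*)]\ge B(a-U\gamma)~.
\end{equation}
Also,
\begin{equation}
\label{eq:cost}
\E\Big[\sup_{\bw\in\R^d}\ \sup_{\bg\in-\partial F(\bw)}\ \sum_{i\le nB}\varphi_{Z_i}(g_i)\Big]\le B(b+\Lambda\gamma)~.
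\end{equation}
\end{lemma}
\begin{proof}
\emph{Construction.}
Split the first $nB$ coordinates into $n$ blocks of size $B$. Write $\bw^j$ for the restriction of $\bw$ to block $j$, and $\bxi_r^j$ for the vector of the $r$-th outcomes in that block. Let $m_r=(2(R-r)+1)\lambda$, so that $m_r\ge\lambda$ and $m_q+\lambda\le m_r-\lambda$ for $q>r$.

To break ties, let $M=2R(T+1)d$ and draw $\zeta_{j,r}$ uniformly from $\{1/M,2/M,\dots,1\}$, independently of each other and of everything else. The offsets $o_{j,r}=\frac UR(r-1+\zeta_{j,r})$ satisfy $0<o_{j,1}<\dots<o_{j,R}\le U$. Define
\[
f_{j,r}(\bw)=h_{m_r}(\bxi_r^j;\bw^j)-o_{j,r},\qquad H=\max_{j\le n,\,r\le R}f_{j,r},\qquad F=\max\left(H,H(\bw^*)\right).
\]
Clearly $\bw^*$ minimizes $F$. Every negative subgradient of $F$ lies in the convex hull of $\bzero$ and of the sets $K_{m_r}(\bxi_r^j)$, each placed in its block and padded with zeros. Hence $F\in\cF_d$. For the same reason, the maximum of any nonempty set of pieces is in $\cF_d$.

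\emph{Proof of \eqref{eq:cost}.}
The function $\bg\mapsto\sum_i\varphi_{Z_i}(g_i)$ is convex and vanishes at $\bzero$. So, on the convex hull above, it is at most
\[
\max_{j,r}\sum_{i\in\text{block }j}\varphi_{Z_i}(\xi_{r,i})+\Lambda m_1~.
\]
Each of these $nR$ sums has $B$ independent terms in $[0,\Lambda]$ and mean at most $Bb$. By the standard bound on the maximum of sub-Gaussian variables, the expected maximum is at most $Bb+\Lambda\sqrt{2B\ln(nR)}\le Bb+\Lambda\lambda$. Since $\lambda+m_1\le B\gamma$, we get \eqref{eq:cost}.

\emph{A good event.}
To prove \eqref{eq:gap}, we condition on the randomness of the algorithm and treat it as deterministic. Let $H_{j,r}$ be the maximum of all the pieces except $f_{j,r},\dots,f_{j,R}$. Some pieces remain because $n\ge2$. Let $\cE$ be the event that, for every $(j,r)$, each of the $T+1$ points $\bv$ that the algorithm produces \emph{when run on $H_{j,r}$} satisfies
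\begin{align}
D(\bxi_q^j,\bv^j)&\le\lambda\qquad\text{for }q=r,\dots,R,\label{eq:goodA}\\
f_{j,r}(\bv)&\ne H_{j,r}(\bv)~.\label{eq:goodB}
\end{align}
For \eqref{eq:goodA}, condition on the other blocks, on the offsets, and on $\bxi_1^j,\dots,\bxi_{q-1}^j$. This determines $H_{j,r}$, and hence $\bv$. The entries of $\bxi_q^j$ remain independent, and they have mean zero by fairness. By Lemma~\ref{lem:piece}(ii), each of these at most $nR^2(T+1)$ conditions fails with probability at most $1/(2R^2(T+1)d)$.

For \eqref{eq:goodB}, condition on everything except $\zeta_{j,r}$. This again determines $H_{j,r}$ and $\bv$, and at most one value of $\zeta_{j,r}$ gives equality. So each of these $nR(T+1)$ conditions fails with probability at most $1/M$. Altogether, $\Prob(\cE^c)\le n/d\le1/B$.

\emph{One piece per query.}
Assume $\cE$, and let $\bw_1,\dots,\bw_{T+1}$ be the points of the run on $H$. Call a piece \emph{active} at a point if it equals $H$ there. Let $\sigma(j,r)$ be the first $t$ such that one of $f_{j,r},\dots,f_{j,R}$ is active at $\bw_t$, and $\infty$ if there is none.

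For $t<\sigma(j,r)$, continuity gives $H=H_{j,r}$ near $\bw_t$. By locality, for every $t\le\min(\sigma(j,r),T+1)$, the point $\bw_t$ is also the $t$-th point of the run on $H_{j,r}$. For these $t$, \eqref{eq:goodA} and Lemma~\ref{lem:piece}(i) give
\[
h_{m_r}(\bxi_r^j;\bw_t^j)\ge Q_{m_r-\lambda}(\bw_t^j)\ge0,\qquad
h_{m_q}(\bxi_q^j;\bw_t^j)\le Q_{m_q+\lambda}(\bw_t^j)\le Q_{m_r-\lambda}(\bw_t^j)\quad(q>r)~.
\]
Subtracting the offsets,
\begin{equation}
\label{eq:order}
f_{j,r}(\bw_t)\ge-U\qquad\text{and}\qquad f_{j,q}(\bw_t)<f_{j,r}(\bw_t)\quad\text{for all }q>r~.
\end{equation}
Suppose that $t=\sigma(j,r)$ is finite. By \eqref{eq:order}, $f_{j,r}$ is active at $\bw_t$ and no $f_{j,q}$ with $q>r$ is. By \eqref{eq:goodB}, no piece of $H_{j,r}$ is active there either. So $f_{j,r}$ is the only active piece at $\bw_t$, and distinct pairs cannot have the same finite value of $\sigma$.

There are $nR\ge T+1$ pairs, so one of them has $\sigma(j,r)\ge T+1$. For this pair \eqref{eq:order} holds at all times. Therefore
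\begin{equation}
\label{eq:stuck}
H(\bw_t)\ge-U\qquad\text{for }t=1,\dots,T+1~.
\end{equation}

\emph{Proof of \eqref{eq:gap}.}
We claim that, on $\cE$, the error of the run on $F$ is at least $-U-H(\bw^*)$. This is trivial if $H(\bw^*)\ge-U$, because the error is nonnegative. Otherwise, \eqref{eq:stuck} shows that $F=H$ near each $\bw_t$. The two runs then produce the same points, and the claim follows from \eqref{eq:stuck}.

Let $X=\min_{j,r}(\bxi_r^j)^\top(\bw^*)^j\le BU$. Since $\|\bw^*\|_\infty\le U$, we have $-H(\bw^*)\ge X-m_1U$. Each inner product in $X$ is a sum of $B$ independent terms in $[-U,U]$ with mean at least $Ba$. So $\E[X]\ge Ba-U\sqrt{2B\ln(nR)}\ge Ba-U\lambda$. As the error is nonnegative outside $\cE$, its expectation is at least
\[
\E\left[\mathbf 1_\cE\,(X-(m_1+1)U)\right]\ge\E[X]-(m_1+1)U-BU\,\Prob(\cE^c)\ge Ba-U(\lambda+m_1+2)~.
\]
Finally, $\lambda+m_1+2\le(2R+1)\lambda=B\gamma$.
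\end{proof}

\begin{lemma}
\label{lem:master}
In the same setting, let $\psi$ be attainable at $(T,d)$. Suppose that there are numbers $A_z\ge0$ such that, for every $z$ and every random sequence $g_1,\dots,g_T\in[-1,1]$ with summary $\bs_T$,
\begin{equation}
\label{eq:majorant}
\psi(u_z,\E[\bs_T])\le A_z+\sum_{t=1}^T\E[\varphi_z(g_t)]~.
\end{equation}
Then
\[
a\le\frac nT\left(\E[A_Z]+\frac{\psi(0,\bzero)}B\right)+b+(U+\Lambda)\gamma~.
\]
\end{lemma}
\begin{proof}
Apply \eqref{eq:attainable} to each realization of $F$ and $\bw^*$ in Lemma~\ref{lem:hard}, and use \eqref{eq:majorant} on the first $nB$ coordinates. There are fewer than $n$ other coordinates. They have $w_i^*=0$ and zero subgradients, so each contributes $\psi(0,\bzero)$. Averaging over the realizations and using \eqref{eq:gap} and \eqref{eq:cost},
\[
B(a-U\gamma)\le\frac{nB\,\E[A_Z]+n\,\psi(0,\bzero)}T+B(b+\Lambda\gamma)~.\qedhere
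\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a)$\Rightarrow$(b).}
Let $Z=(x_1,\dots,x_k)$ be a fair sequence and let $u=u_Z$. We may assume that $\E[\psi(u,\bs)]$ is finite. Fix $\eta>0$ and a value $z$ of positive probability, with summary $\bs_z=(L_z,G_z,V_z)$.

A continuous concave function on $\R_+^3$ is the infimum of its affine majorants. So there is an affine function $c_0+c_1L+c_2G+c_3V$ that lies above $\psi(u_z,\cdot)$ and exceeds it by at most $\eta$ at $\bs_z$. Its coefficients are nonnegative because $\psi\ge0$ on all of $\R_+^3$. Set
\[
A_z=c_0+c_1L_z,\qquad\varphi_z(g)=c_1(|g|-L_z)_++c_2|g|+c_3g^2~.
\]
Since $\max_t|g_t|\le L_z+\sum_t(|g_t|-L_z)_+$, condition \eqref{eq:majorant} holds for every $T$. Moreover,
\begin{equation}
\label{eq:tangent}
A_Z+\sum_{t=1}^k\varphi_Z(x_t)\le\psi(u,\bs)+\eta~.
\end{equation}
As $Z$ takes finitely many values, we can choose $U$ and $\Lambda$ valid for all of them.

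Fix $R\ge1$. Let $J$ be uniform in $\{1-k,\dots,R-1\}$ and independent of $Z$. Define $\xi_r=x_{r-J}$ for $r=1,\dots,R$, where $x_t=0$ for $t\notin\{1,\dots,k\}$. This sequence is fair conditionally on $J$, and hence it is fair. For each $r$, the index $r-J$ takes each of the values $1,\dots,k$ with probability $1/(R+k-1)$. Therefore
\[
a=\frac{\E[u\theta]}{R+k-1},\qquad b=\frac{\E\big[\sum_{t=1}^k\varphi_Z(x_t)\big]}{R+k-1}~.
\]
Apply Lemma~\ref{lem:master} and let $T\to\infty$ along the values in (a), keeping $R$ fixed. Then $n/T\to1/R$ and $B=(1+o(1))Rd_T/T\to\infty$. The assumption on $d_T$ gives $\ln(Td_T)=2\ln T+\ln(d_T/T)=o(B)$, so $\gamma\to0$. We obtain
\[
\E[u\theta]\le\frac{R+k-1}R\,\E[A_Z]+\E\Big[\sum_{t=1}^k\varphi_Z(x_t)\Big]~.
\]
Now let $R\to\infty$, use \eqref{eq:tangent}, and let $\eta\to0$.

\emph{(b)$\Rightarrow$(c).}
Call $y=(\theta,\bs)\in\R\times\R_+^3$ a state, and let $y\oplus g$ be the state after one more outcome $g$. Define $\psi^*(y)=\sup_u(u\theta-\psi(u,\bs))\ge-\psi(0,\bs)>-\infty$ and
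\[
\Phi(y)=\sup\ \E\left[\psi^*(y\oplus x_1\oplus\dots\oplus x_k)\right],
\]
where the supremum is over all fair sequences, including the empty one. Then $\Phi\ge\psi^*$, and (b) gives $\Phi(\bzero)\le0$. Also, $\Phi$ is a supremum of continuous functions, so it is lower semicontinuous.

Let $\alpha,\beta\in(0,1]$. Toss a fair coin with values $\alpha$ and $-\beta$, and continue with any fair sequence in each case, padding the shorter one with zeros. The result is a fair sequence, so
\[
\beta\,\Phi(y\oplus\alpha)+\alpha\,\Phi(y\oplus(-\beta))\le(\alpha+\beta)\,\Phi(y)~.
\]
If $\Phi(y)$ is finite, then so are all these terms, and
\[
w(y):=\sup_{\alpha\in(0,1]}\frac{\Phi(y\oplus\alpha)-\Phi(y)}\alpha\le\inf_{\beta\in(0,1]}\frac{\Phi(y)-\Phi(y\oplus(-\beta))}\beta~.
\]
Hence $w(y)$ is finite and $\Phi(y\oplus g)\le\Phi(y)+w(y)g$ for all $g\in[-1,1]$. By lower semicontinuity the supremum may be taken over rational $\alpha$, so $w$ is Borel. Bet $w_t=w(\theta_{t-1},\bs_{t-1})$. By induction, $\Reward_t\ge\Phi(\theta_t,\bs_t)\ge\psi^*(\theta_t,\bs_t)$, which is \eqref{eq:playable}.

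\emph{(c)$\Rightarrow$(d), and the last claim.}
Run the strategy on each coordinate. Summing \eqref{eq:playable} with $u=w_i^*$ gives
\begin{equation}
\label{eq:regret}
\sum_{t=1}^T\bg_t^\top(\bw^*-\bw_t)\le\sum_{i=1}^d\psi(w_i^*,\bs_{T,i})~.
\end{equation}
For $F\in\cF_d$, use the subgradient of least Euclidean norm and output the average of the $T$ queries. This algorithm is local, and convexity turns \eqref{eq:regret} into \eqref{eq:attainable}.

For stochastic gradients, note first that the bets of each round are bounded. Indeed, \eqref{eq:playable} with $u=0$ and the outcomes $\pm1$ bounds $|w_t|$ by $\Reward_{t-1}$ plus a constant depending on $t$, and we conclude by induction. So we may take expectations in \eqref{eq:regret}. By unbiasedness and weak quasi-convexity, the left side has expectation at least $\frac T\tau(\E[F(\bw_I)]-F(\bw^*))$. On the right side we use Jensen's inequality.

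The implication (d)$\Rightarrow$(a) is immediate.
\end{proof}

\section{Proof of Corollary~\ref{cor:log}}

\begin{proof}[Proof of (i)]
Write $\Psi=\psi(U,(1,k,k))$ and $\kappa=1+k/T\le2$. We may assume $\Psi\le Uk$, since otherwise the claim follows from $\ell\le k$. The point $(1,k,k)$ is interior, so $\psi(U,\cdot)$ has an affine majorant $c_0+c_1L+c_2G+c_3V$ equal to $\Psi$ there. As before, its coefficients are nonnegative.

Let $R=k$, let $\xi_1,\dots,\xi_k$ be independent random signs with sum $\theta$, and set
\[
y=(1-\eta/2)\sqrt{k\ell},\qquad Z=\mathbf 1\{\theta\ge y\},\qquad p=\Prob(Z=1),\qquad u_Z=UZ~.
\]
Take $A_0=1$, $\varphi_0=0$, $A_1=c_0+c_1$, and $\varphi_1(g)=c_2|g|+c_3g^2$. Then \eqref{eq:majorant} holds. We can take $\Lambda=2U$, because $c_2+c_3\le\Psi/k\le U$. By symmetry $a=U\,\E[\theta Z]/k\ge Upy/k$, and $b=p(c_2+c_3)$.

Since $\ell\ge1$ and $d\ge3$, we have $d\ge eTk^2$. Also $n\le\kappa T/k\le2T/k\le d$. Multiplying the conclusion of Lemma~\ref{lem:master} by $k/p$ gives
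\begin{equation}
\label{eq:finite}
Uy\le\kappa\left(A_1+\frac2p\right)+k(c_2+c_3)+\frac{3Uk\gamma}p\le\kappa\Psi+\frac{4+3Uk\gamma}p~.
\end{equation}
Next, $B\ge d/(2n)\ge dk/(4T)$ and $4k^2(T+1)d\le d^3$. Therefore
\[
k\gamma\le3k^2\sqrt{\frac{24\,T\ln d}{dk}}\le15\sqrt k\,\sqrt{\frac{Tk^2\ln d}d}\le15\sqrt k\,e^{-\ell/2}~.
\]
The definition of $\ell$ also gives $1\le U\sqrt k\,e^{-\ell/2}$. So $4+3Uk\gamma\le49\,U\sqrt k\,e^{-\ell/2}$.

Cram\'er's theorem \citep[Section~XVI.7]{F71} implies that $\ln\Prob(\theta\ge x\sqrt k)=-(1+o(1))x^2/2$ when $x\to\infty$ and $x=o(\sqrt k)$. Here $x=(1-\eta/2)\sqrt\ell$ with $C\le\ell\le k/C$. Hence $p\ge e^{-\ell/2}$ if $C$ is large enough in terms of $\eta$. Taking also $C\ge(98/\eta)^2$, we get from \eqref{eq:finite}
\[
\kappa\Psi\ge U\sqrt k\left((1-\eta/2)\sqrt\ell-49\right)\ge(1-\eta)\,U\sqrt{k\ell}~.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
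For $j\ge1$ let $\beta_j=e^{-\sqrt j}$. Give $1/(4j^2)$ to each of two gamblers, who always bet the fractions $\beta_j$ and $-\beta_j$ of their own wealth, and play the sum of all the bets. The total initial money is $\pi^2/12<1$. For $|x|\le\beta<1$ we have $\ln(1+x)\ge x-\frac{x^2}{2(1-\beta)}$. So, for every $j$,
\[
\Reward_t\ge P_je^{\beta_j|\theta_t|}-1,\qquad\text{where}\quad P_j=\frac1{4j^2}\exp\left(-\frac{\beta_j^2V}{2(1-\beta_j)}\right).
\]
For $u\ne0$ we have $\sup_x(|u|x-Pe^{\beta x})\le\frac{|u|}\beta\ln\frac{|u|}{\beta P}$. Hence \eqref{eq:playable} holds with $\psi^\circ(0,\cdot)=1$ and
\[
\psi^\circ(u,\bs)=1+|u|\inf_{j\ge1}\left[\frac1{\beta_j}\left(\ln\frac{4j^2|u|}{\beta_j}\right)_++\frac{\beta_jV}{2(1-\beta_j)}\right].
\]
This is an infimum of nonnegative, nondecreasing, affine functions of $V$. So it is concave and continuous, and $\psi^\circ$ is a bound.

Let $\ell=\ln(u^2V)\ge\ln V$, with $\ell=o(V)$. Since $\beta_{j+1}/\beta_j\to1$, we can choose $j=O(\ln^2V)$ with $\beta_j=(1+o(1))\sqrt{\ell/V}$. Then $\ln(4j^2|u|/\beta_j)=(1+o(1))\ell/2$, and each of the two terms in the bracket equals $(1+o(1))\sqrt{V\ell}/2$.
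\end{proof}

\end{document}
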